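\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}[1]{\mathbf{Pr}\left[#1\right]}
\newcommand{\Ex}[1]{\mathbf{E}\left[#1\right]}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\halo}{halo}

\title{Constant-Competitive Distributed Packet Scheduling\\ with Power Control in Fading Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study packets that arrive over time in a wireless network under the SINR model with freely chosen transmission powers. For fading metrics, such as the plane with path-loss exponent greater than two, Kesselheim gave a centralized stable protocol that is $O(\log m)$-competitive on networks of size $m$. We give a protocol for this setting that is distributed and constant-competitive. The nodes need a global clock and static information fixed at deployment. They coordinate through short messages on the same channel as the data, and all slots used for this purpose are counted.

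Let $\Lambda$ be the length of the longest link divided by the smallest distance between two nodes. Under stochastic injection, the expected latency is $O(\log^{12}\Lambda+\log m)$ per hop. Against an oblivious adversary with window size $w$ and paths of at most $D$ hops, it is $O(w+D(\log^{12}\Lambda+\log m))$. Both bounds rest on a deterministic distributed algorithm that serves any static single-hop instance in $O(\OPT+\log^{12}\Lambda)$ slots, including the time needed to find the schedule and the powers.
\end{abstract}

\section{Introduction}
A wireless network can carry much more traffic if its transmitters adapt their powers to one another. In the SINR model, the right power for a link depends on which other links are active in the same slot. This makes power control hard to use when packets arrive over time and each sender sees only its own queues. Agreeing on a schedule and on powers takes communication, and that communication competes with the data for the channel.

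Kesselheim~\cite{K12} introduced a framework for such dynamic problems. A protocol is \emph{stable} if its expected latency and queue lengths are bounded. It is \emph{$\gamma$-competitive} if it is stable for all traffic that an optimal schedule could serve in a $1/\gamma$ fraction of the time. By transforming static algorithms, he obtained ratios between $O(1)$ and $O(\log^2 m)$ for several SINR models, where $m$ is the size of the network.

The strongest benchmark among these models is the optimum with arbitrary powers. In fading metrics, the distributed protocols of~\cite{K12} are $O(\log\Delta)$- and $O(\log\log\Delta\cdot\log m)$-competitive against it, where $\Delta$ is the ratio of the largest to the smallest link length. There is also an $O(\log m)$-competitive protocol, but it is centralized. A distributed version was left open, with the remark that even an additive $\mathrm{poly}(m)$ overhead in the static algorithm would be acceptable.

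In this paper, we give a distributed protocol for fading metrics whose ratio is constant. Its additive overhead is polylogarithmic in the spread of the distances and does not depend on $m$.

\subsection{Our Contribution}
All results concern fading metrics and freely chosen powers. Nodes have a global clock and know the static layout of their surroundings. They may send control messages of logarithmic length, which obey the SINR constraint and occupy a full slot. They need neither carrier sensing nor acknowledgements. Let $\Lambda$ be the length of the longest link divided by the smallest distance between two nodes. Logarithms in asymptotic bounds are taken to be at least $1$.

\begin{itemize}
\item A deterministic distributed algorithm serves every static single-hop instance in $O(\OPT+\log^{12}\Lambda)$ slots, where $\OPT$ is the optimal fractional schedule length (Theorem~\ref{thm:static}).
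\item For stochastic injection, there is a constant-competitive distributed protocol with expected latency $O(\log^{12}\Lambda+\log m)$ per hop (Theorem~\ref{thm:stochastic}).
\item Against an oblivious adversary with known window size $w$ and paths of at most $D$ hops, a constant ratio is achieved with expected latency $O(w+D(\log^{12}\Lambda+\log m))$ (Theorem~\ref{thm:adversarial}).
\item For single-hop adversarial traffic, a deterministic constant-competitive protocol has worst-case latency $O(w+\log^{12}\Lambda)$. It knows neither $m$, nor $w$, nor the injection rate (Theorem~\ref{thm:singlehop}).
\end{itemize}

If $\Lambda$ is polynomial in $m$, the latency per hop under stochastic injection is polylogarithmic in $m$, as in~\cite{K12}. For much larger $\Lambda$ our latency bound is weaker, while the ratio stays constant.

The main difficulty is the cost of coordination. Low latency requires short time frames, and in a short frame a busy link typically holds a single packet. Hence we can afford only a constant number of control slots per data slot. This is too few to select links and compute powers anew for every slot.

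Our solution is to compress the traffic. At each location and length scale, we group the packets into polylogarithmically many \emph{bundles}. All packets of a bundle are treated alike and use the same power. The grouping is fine where many endpoints lie and coarse elsewhere. We show that it increases a suitable interference measure only by a constant factor. One selection of bundles and one power computation can then be reused for many consecutive slots, although different links transmit in each of them.

\subsection{Related Work}
Tassiulas and Ephremides~\cite{TE92} showed that serving a feasible set of maximum queue weight in every slot is throughput-optimal. Adversarial injection goes back to Borodin et al.~\cite{BKRSW01}. Independently of~\cite{K12}, \'Asgeirsson, Halld\'orsson and Mitra~\cite{AHM12} obtained polylogarithmic ratios for stochastic injection in the SINR model. Halld\'orsson, Holzer, Mitra and Wattenhofer~\cite{HHMW13} saved a logarithmic factor in general metrics for non-uniform oblivious powers. Their bounds lead to the ratio $O(\log\log\Delta\cdot\log m)$ against the optimum with power control.

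For fading metrics, Halld\'orsson and Tonoyan~\cite{HT15a} gave $O(\log^*\Delta)$-approximations for scheduling and weighted capacity. With the maximum-weight rule, this yields a centralized protocol of the same ratio. They also proved that conflict graphs of the kind they axiomatize cannot do better. In~\cite{HT15b} they achieve $O(\log\log\Delta)$ with oblivious powers and sketch a distributed computation of the schedule. Chaporkar and Proutiere~\cite{CP13} give throughput-optimal distributed algorithms without message passing; we know of no comparable latency bound for these. We are not aware of an earlier distributed protocol for power control that combines a constant ratio with polylogarithmic latency on arbitrary link sets.

We use several known ideas. The power assignment in Section~\ref{sec:powers} and its analysis are adapted from Kesselheim~\cite{K11}. Lemma~\ref{lem:measure} cancels powers as in~\cite{H12} and splits a feasible set in the spirit of signal strengthening~\cite{HW09}. The selection rule is a variant of the local-ratio or opportunity-cost method~\cite{BBFNS01,AADK02}, driven by exponential weights as in~\cite{GK07}. Our cells form a net-tree~\cite{HM06}, and we sum distant signals as in multipole methods~\cite{GR87}. Bundles come from a Whitney-type decomposition. Time frames with a clean-up phase and random initial delays are taken from~\cite{SV00,K12}.

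\section{Formal Definition of the Network Model}
The network is a directed graph $(V,E)$ without isolated nodes, and $V$ lies in a metric space with distance $d$. A link $e=(s_e,r_e)$ has length $\ell_e=d(s_e,r_e)$. Each packet comes with a path of at most $D$ links. We set $m=\max\{|E|,D\}$. If the links of a set $F$ transmit with powers $p_e>0$, then $e\in F$ succeeds if
\[
\frac{p_e}{\ell_e^\alpha}\ \ge\ \beta\Bigl(\nu+\sum_{f\in F\setminus\{e\}}\frac{p_f}{d(s_f,r_e)^\alpha}\Bigr).
\]
Here $\alpha,\beta>0$ are constants and $\nu\ge0$ is the noise. The set $F$ is \emph{feasible} if all its links succeed for some choice of powers.

The metric is \emph{fading}: there are constants $\kappa$ and $0\le\delta<\alpha$ such that, for all $r>0$ and $\rho\ge1$, a ball of radius $\rho r$ contains at most $\kappa\rho^\delta$ nodes of mutual distance at least $r$. All hidden constants depend only on $\alpha,\beta,\delta,\kappa$. We choose units so that $\nu\le1$ and the smallest distance between two nodes is $1$. Then the longest link has length $\Lambda$. Let
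\[
h=\lceil\log_2\Lambda\rceil,\qquad L=h+1.
\]

In a \emph{distributed} protocol, nodes share a clock and know the constants of the model and $\Lambda$. Each node knows the nodes within distance $O(\Lambda)$ of it, their mutual distances, and the cells and colorings defined on them below. None of this depends on the traffic. Initially, only the node holding a packet knows about it. Nodes within distance $O(\Lambda)$ may exchange control messages, whether or not they form a link of $E$. Such a message takes one slot and is subject to the inequality above. There is no other feedback.

\subsection{Injection Models}
For $R\in\mathbb R_{\ge0}^E$, the optimal fractional schedule length is
\[
\OPT(R)=\min\Bigl\{\sum_{F\text{ feasible}}z_F\ :\ z\ge0,\ \sum_{F\ni e}z_F\ge R(e)\text{ for all }e\in E\Bigr\}.
\]
This function is monotone, subadditive and positively homogeneous.

In the \emph{stochastic} model, each of finitely many generators injects at most one packet per slot. Injections are independent across generators and slots, and each generator uses the same distribution in every slot. Let $\bar R(e)$ be the expected number of hops over $e$ requested by the packets injected in one slot. The injection has \emph{rate} $\lambda$ if $\OPT(\bar R)\le\lambda$.

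An \emph{adversary} with window size $w$ has rate $\lambda$ if $\OPT(R)\le\lambda w$ whenever $R$ counts the hops of the packets injected in $w$ consecutive slots. It is \emph{oblivious} if it fixes the injections without seeing the random choices of the protocol.

In both models the network starts empty. Rates are measured relative to the optimum, so a protocol is $\gamma$-competitive if it is stable at rate $1/\gamma$.

\section{An Interference Measure for Power Control}
\label{sec:measure}
In~\cite{K12}, a request vector $R$ is measured by $\|WR\|_\infty$ for a fixed matrix $W$. We take the minimum over a family of matrices instead. Each link may reserve some of the surrounding space, provided that the rest cannot disturb it much.

We use three constants: a large $\Gamma\ge1$, a small power of two $\eps$ with $2\eps\le8^{-\alpha}$, and a large $K\ge8$. They are chosen in this order, $\Gamma$ and $\eps$ in Lemma~\ref{lem:powers} and $K$ in Lemma~\ref{lem:select}.

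\subsection{Cells}
Let $V_0=V$. For $j=1,\dots,h$, let $V_j$ be a maximal subset of $V_{j-1}$ with mutual distances at least $2^j$. Attach each node of $V_{j-1}$ to a nearest node of $V_j$, which is at distance less than $2^j$. A \emph{cell} $c$ of level $j$ consists of a \emph{leader} $x_c\in V_j$ and all nodes whose chain of attachments reaches $x_c$ at level $j$. Its \emph{size} is $\sigma_c=2^j$, and its nodes lie within $2\sigma_c$ of $x_c$. Cells of different levels count as different. The cells form a forest with singletons as leaves and $O(1)$ children per cell. The cells of level $h$ are called \emph{regions}.

For every node $z$, every $\sigma=2^j$ and every $\rho\ge1$,
\begin{align}
\sum_{c:\ \sigma_c\le\sigma,\ d(x_c,z)\le\rho\sigma}\sigma_c^\alpha&=O(\rho^\delta\sigma^\alpha),\label{eq:near}\\
\sum_{c:\ \sigma_c\le\sigma,\ d(x_c,z)>\rho\sigma}\Bigl(\frac{\sigma_c}{d(x_c,z)}\Bigr)^\alpha&=O(\rho^{\delta-\alpha}).\label{eq:far}
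\end{align}
Indeed, at most $\kappa(2^i\rho)^\delta$ cells of size $2^{-i}\sigma$ occur in~\eqref{eq:near}, and $\delta<\alpha$. Applying~\eqref{eq:near} to the shells $2^i\rho\sigma<d(x_c,z)\le2^{i+1}\rho\sigma$ gives~\eqref{eq:far}.

Color the cells of each level $j$ greedily with $O(1)$ colors, so that leaders of the same color are more than $(2K+4)2^j$ apart. A \emph{stage} consists of the cells of one level and one color. There are $O(L)$ stages, which we order by level and then by color. We write $c'\prec c$ if the stage of $c'$ is earlier than that of $c$, and $c'\preceq c$ if it is not later. Let
\[
N(c)=\{c'\prec c:\ c'\text{ lies in the region of }c,\ d(x_{c'},x_c)\le K\sigma_c\},\qquad N[c]=N(c)\cup\{c\}.
\]
The sets $N[c]$ of one stage are disjoint. So every cell belongs to $O(L)$ sets $N[c]$.

The \emph{home} $c_e$ of a link $e$ is the cell of level $\lceil\log_2\ell_e\rceil$ that contains $s_e$. We write $x_e$ and $\sigma_e$ for its leader and size. Then $\sigma_e/2<\ell_e\le\sigma_e$, and the endpoint set $X_e=\{s_e,r_e\}$ lies within $3\sigma_e$ of $x_e$.

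\subsection{Guards}
The \emph{influence} of a cell $c$ on a set $X$ of nodes is $a(c,X)=\min\{1,(\sigma_c/d(x_c,X))^\alpha\}$.

\begin{definition}
A set $Q$ with $c\in Q\subseteq N[c]$ is a \emph{$\vartheta$-guard} for $(c,X)$ if $\sum_{c'\in N(c)\setminus Q}a(c',X)\le\vartheta$. A \emph{guard of the link} $e$ is a $2^{-\alpha-2}\eps$-guard for $(c_e,X_e)$. A matrix $W$ is \emph{admissible} if every link $e$ has a random guard $Q_e$ with $W_{c,e}=\Prob{c\in Q_e}$ for all cells $c$. The \emph{interference measure} of $R$ is
\[
I(R)=\min_{W\text{ admissible}}\|WR\|_\infty.
\]
\end{definition}

The set $N[c]$ is always a $0$-guard. The measure $I$ is monotone. Since a guard contains the home, the links with a given home have total demand at most $I(R)$.

\begin{lemma}\label{lem:measure}
$I(R)=O(\OPT(R))$ for every $R\in\mathbb R_{\ge0}^E$.
\end{lemma}

\begin{proof}
We first show that the links of a feasible set $F$ have guards that cover each cell at most $k$ times, for a constant $k$. For distinct $u,v\in F$ let
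\[
\chi(u,v)=\Bigl(\frac{\ell_u\ell_v}{d(s_u,r_v)\,d(s_v,r_u)}\Bigr)^\alpha
=\frac{p_u\ell_v^\alpha}{p_v\,d(s_u,r_v)^\alpha}\cdot\frac{p_v\ell_u^\alpha}{p_u\,d(s_v,r_u)^\alpha},
\]
where the powers $p$ witness feasibility. The first factors sum over $u$ to at most $1/\beta$, and each second factor is at most $1/\beta$. Hence $\sum_u\chi(u,v)\le\beta^{-2}$. Split $F$ into $k$ classes so that the total of the symmetric function $\chi$ within classes is minimal. Moving one link cannot lower this total. Therefore, for each $v$, the sum of $\chi(u,v)$ over its own class is at most $1/(k\beta^2)$.

Order one class by nondecreasing $\sigma_v$, and let $Q_v$ be $N[c_v]$ minus the sets $N[c_u]$ of all earlier links $u$. The sets $Q_v$ are disjoint. To see that they are guards, take an earlier $u$ with $N[c_u]\cap N[c_v]\ne\emptyset$, and put $t=d(x_u,X_v)$. Both $d(s_u,r_v)$ and $d(s_v,r_u)$ are at most $(2K+6)\sigma_v$, and one of them is at most $t+3\sigma_u$. Thus
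\[
\chi(u,v)\ge\Bigl(\frac{\sigma_u}{(8K+24)(t+3\sigma_u)}\Bigr)^\alpha.
\]
For large $k$ this forces $t\ge2K\sigma_u$. Then all leaders of cells in $N[c_u]$ are at distance at least $t/2$ from $X_v$. By~\eqref{eq:near}, these cells have total influence $O(K^\delta(\sigma_u/t)^\alpha)\le C\chi(u,v)$ on $X_v$, where $C$ does not depend on $k$. So the cells removed from $N[c_v]$ have total influence at most $C/(k\beta^2)$, which is at most $2^{-\alpha-2}\eps$ for large $k$. The home $c_v$ is not among them, because $a(c_v,X_v)\ge2^{-\alpha}$. Hence $Q_v$ is a guard.

Now let $z$ attain $\OPT(R)$. A link $e$ with $R(e)>0$ picks a set $F\ni e$ with probability proportional to $z_F$ and takes its guard in $F$. This probability is at most $z_F/R(e)$. All other links take $N[c_e]$. The resulting matrix satisfies $\|WR\|_\infty\le k\sum_Fz_F$.
\end{proof}

\section{A Distributed Static Algorithm}
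\label{sec:static}
In a static instance, $R(e)$ packets wait at $s_e$ to cross the link $e$. Let $n$ be the number of packets and $I=I(R)$.

\begin{theorem}\label{thm:static}
In a fading metric with freely chosen powers, there is a deterministic distributed algorithm that delivers all packets of a static instance in $O(I+L^{12})=O(\OPT(R)+L^{12})$ slots. Control messages have $O(L+\log n)$ bits, and every data transmission succeeds. The algorithm needs no estimate of $I$, $n$ or $m$.
\end{theorem}

The algorithm forms bundles once and then works in rounds. Each round selects some bundles, computes their powers, and sends up to $L^6$ packets of each. We describe these steps in turn and prove the theorem in Section~\ref{sec:length}.

\subsection{Control Messages}
\label{sec:control}
Each region serves the packets whose senders it contains. We design the algorithm for a single region, so that only nodes of this region transmit and the following conditions hold.
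\begin{itemize}
\item[(R1)] The total power used in a slot is $O(2^{h\alpha})$.
\item[(R2)] Every transmission succeeds even if the noise is $2$.
\end{itemize}
This suffices. Color the regions with $O(1)$ colors so that leaders of the same color are more than $\rho2^h$ apart, for a constant $\rho\ge10$, and give the slots to the colors in turn. The transmitters of a region lie within $2\cdot2^h$ of its leader, and its receivers within $3\cdot2^h$. By (R1) and~\eqref{eq:far}, the other regions of the same color cause interference $O(\rho^{\delta-\alpha})$ at a receiver. This is at most $1$ for large $\rho$. Since $\nu\le1$, all transmissions succeed by (R2). So the regions run independently, with a constant slowdown, even if they are at different steps of the algorithm.

For the rest of this section we fix one region. A \emph{word} has $O(L+\log n)$ bits. There are $2^{O(L)}$ cells within distance $O(\Lambda)$ of the region, so a word can name one of them. All routines are padded to their worst-case length, which keeps the nodes of the region in step.

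\begin{lemma}\label{lem:comm}
In $O(L)$ slots, and subject to (R1) and (R2), all cells $c$ of one stage can simultaneously perform any one of the following operations:
\begin{itemize}
\item broadcast a word from $x_c$ to the leaders of all cells in $N[c]$;
\item collect at $x_c$ the sum of one word from each of these cells;
\item count and consecutively number a set of packets held by the nodes of $c$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a level $j$. Color its leaders with $O(1)$ colors so that leaders of the same color are more than $\rho2^j$ apart, for a constant $\rho\ge2K+4$. Let one color transmit with power $3\beta((K+2)2^j)^\alpha$. Within distance $(K+2)2^j$ of a transmitter, its signal is at least $3\beta$. By~\eqref{eq:far}, the interference there is at most $1$ if $\rho$ is large. This gives (R2), and~\eqref{eq:near} gives (R1). So in $O(1)$ slots, every leader of level $j$ can send a word to each of the $O(1)$ leaders of level $j$ within distance $(K+2)2^j$. This includes communication between a cell of level $j$ and its parent.

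Given $c$, form a tree by joining $c$ to the other cells of its level and region whose leaders are within $(K+2)\sigma_c$ of $x_c$, and adding all descendants. This tree contains $N[c]$, and the trees of one stage are disjoint. Broadcasts and sums traverse the trees one level at a time. To number packets, sum their counts upwards and then pass intervals of numbers downwards.
\end{proof}

Note that $N[c]$ contains the singleton cell of every node of $c$.

\subsection{Bundles}
Fix a cell $c$ of level $j$ that is the home of $n_c>0$ packets. Recall that $n_c\le I$. Call a cell $Z$ \emph{crowded} if it has positive level and more than $n_c/L$ of these packets have an endpoint within $14\sigma_Z$ of $x_Z$.

Start with the $O(1)$ cells of level $\max\{0,j-5\}$ that contain a node within $3\sigma_c$ of $x_c$. Replace crowded cells by their children until none is left. The resulting cells are the \emph{pieces} of $c$. They are disjoint, cover all endpoints of the $n_c$ packets, and have diameter at most $\sigma_c/8$. Pieces are used only as sets of nodes and may lie outside the region.

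A \emph{bundle} $b$ is the set of packets with a given home $c_b$, sender piece $A_b$ and receiver piece $B_b$, provided that this set is nonempty. Let $n_b$ be its number of packets and $X_b=A_b\cup B_b$. Bundles inherit $x_b$, $\sigma_b$, $\prec$ and $\preceq$ from their homes. By construction,
\begin{equation}\label{eq:shape}
A_b\subseteq c_b,\qquad d(x_b,z)\le4\sigma_b\ \text{ for all }z\in X_b,\qquad d(A_b,B_b)\ge\sigma_b/4.
\end{equation}
The next lemma shows that protecting all of $X_b$ is hardly more expensive than protecting the individual links.

\begin{lemma}\label{lem:bundles}
Each cell is the home of $O(L^4)$ bundles. All bundles can be formed, and their packets numbered, in $O(L^6)$ slots. Moreover, there are random $\eps/4$-guards $Q_b$ for the pairs $(c_b,X_b)$ such that, for every cell $c'$,
\[
\sum_bn_b\Prob{c'\in Q_b}=O(I).
\]
\end{lemma}

\begin{proof}
An endpoint lies within $14\sigma_Z$ of $x_Z$ for $O(1)$ cells $Z$ per level. So each level has $O(L)$ crowded cells. Hence a home examines $O(L^2)$ cells and has $O(L^4)$ pairs of pieces. After counting its packets, it tests a cell by broadcasting the cell's name and summing the counts of the senders. It then announces each pair of pieces and numbers the packets of that pair. These are $O(L^4)$ operations of Lemma~\ref{lem:comm} in each of $O(L)$ stages.

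The guards are needed only in the analysis. For a piece $Z$ of $c$, let
\[
\halo(Z)=\{c'\in N(c):d(x_{c'},Z)<\diam Z\}.
\]
Choose a packet of $b$ uniformly at random, and let $e$ be its link. Draw a guard $Q_e$ according to a matrix attaining $I$, and set $Q_b=Q_e\cup\halo(A_b)\cup\halo(B_b)$. If $c'\in N(c_b)\setminus Q_b$, then $d(x_{c'},s_e)\le2d(x_{c'},A_b)$ and $d(x_{c'},r_e)\le2d(x_{c'},B_b)$. So $a(c',X_b)\le2^\alpha a(c',X_e)$, and $Q_b$ is an $\eps/4$-guard.

Fix $c'$. The sets $Q_e$ contribute at most $I$ to the sum in the lemma. For the halos, consider a home $c$ that has a piece whose halo contains $c'$. Let $Z$ be such a piece of the highest level. It is not a singleton, so it has positive level, and it is not crowded. We have $d(x_{c'},x_Z)\le6\sigma_Z$. Every piece of $c$ whose halo contains $c'$ has diameter at most $4\sigma_Z$. It therefore lies within $8\sigma_Z$ of $x_{c'}$, and within $14\sigma_Z$ of $x_Z$. So at most $n_c/L\le I/L$ packets with home $c$ have an endpoint in one of these pieces. Since $c'\in N(c)$ for only $O(L)$ homes $c$, the halos contribute $O(I)$.
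\end{proof}

\subsection{Selecting Bundles}
Suppose that each bundle has a weight $\omega_b\ge0$, known to its home. Algorithm~\ref{alg:select} assigns a value $y_c\ge0$ to each cell and then selects at most one bundle per home. Let $\hat a$ denote $a$ rounded up to a power of two. A cell $c'\in N(c_b)$ charges the bundle $b$ the amount
\[
\pi(c',b)=\min\bigl\{y_{c'},\ \omega_b\,\hat a(c',X_b)/\eps\bigr\}.
\]
The first term is the price of silencing $c'$, and the second is the price of tolerating it. We say that $b$ \emph{blocks} $c'$ if $\pi(c',b)=y_{c'}$.

\begin{algorithm}[ht]
\caption{Selection of bundles}\label{alg:select}
\For{each stage from first to last, and all its cells $c$ in parallel}{
let $b(c)$ maximize $\omega_b-\sum_{c'\in N(c)}\pi(c',b)$ over the bundles $b$ with home $c$\;
let $y_c$ be this maximum, or $0$ if it is negative or $c$ has no bundle\;
}
$S:=\emptyset$\;
\For{each stage from last to first, and all its cells $c$ in parallel}{
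\lIf{$y_c>0$ and no bundle in $S$ blocks $c$}{add $b(c)$ to $S$}
}
\end{algorithm}

A home evaluates a bundle by broadcasting $(A_b,B_b,\omega_b)$ and summing the charges. In the second loop, it broadcasts the selected bundle. By Lemmas~\ref{lem:comm} and~\ref{lem:bundles}, the algorithm takes $O(L^6)$ slots, provided that the numbers fit into words. We check this in Section~\ref{sec:length}.

\begin{lemma}\label{lem:select}
If $K$ is large enough in terms of $\eps$, the following hold.
\begin{enumerate}
\item[(a)] For each $b\in S$, we have $\sum_{u\in S\setminus\{b\},\,u\preceq b}(\sigma_u/d(x_u,X_b))^\alpha\le2\eps$.
\item[(b)] The total weight $\omega(S)$ is at least $\sum_cy_c$.
\item[(c)] For every bundle $b$ and every $\eps/4$-guard $Q$ for $(c_b,X_b)$, we have $\omega_b\le2\sum_{c\in Q}y_c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every bundle satisfies
\begin{equation}\label{eq:ratio}
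\omega_b\le y_{c_b}+\sum_{c'\in N(c_b)}\pi(c',b).
\end{equation}
For $b\in S$, equality holds and $\omega_b\ge y_{c_b}>0$.

(a) If $u\in S$ and $c_u\in N(c_b)$, then $b$ does not block $c_u$, so $\pi(c_u,b)\ge\omega_ba(c_u,X_b)/\eps$. The charges sum to at most $\omega_b$. Hence these homes have total influence at most $\eps$ on $X_b$. Every other $u$ in the sum has $\sigma_u\le\sigma_b$ and $d(x_u,x_b)>K\sigma_b$. For these, $d(x_u,X_b)\ge d(x_u,x_b)/2$ by~\eqref{eq:shape}. By~\eqref{eq:far}, their total influence is $O(K^{\delta-\alpha})$, with a constant independent of $K$. We choose $K$ to make this at most $\eps$. Since $2\eps<1$, none of the influences is truncated at $1$.

(b) Sum the equalities~\eqref{eq:ratio} over $S$. A cell $c$ with $y_c>0$ is either the home of a selected bundle or blocked by one. In both cases, $y_c$ appears on the right.

(c) In~\eqref{eq:ratio}, bound $\pi(c',b)$ by $y_{c'}$ inside $Q$ and by $2\omega_ba(c',X_b)/\eps$ outside. This gives $\omega_b\le\sum_{c\in Q}y_c+\omega_b/2$.
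\end{proof}

\subsection{Choosing the Powers}
\label{sec:powers}
As in~\cite{K11}, longer links choose their powers first, and shorter links overcome the interference that they cause. To evaluate this rule over the channel, we approximate the path loss using cells. For a node $x$ and a nonempty set $A\not\ni x$, both in the region, let
\[
g(x,A)=\sum_{c\ni x:\ d(x_c,A)\le3\sigma_c}\sigma_c^{-\alpha}.
\]
Then $g(x,A)=\Theta(d(x,A)^{-\alpha})$, with constants depending only on $\alpha$. For the upper bound, note that each cell in the sum has $\sigma_c\ge d(x,A)/5$. For the lower bound, take the smallest cell $c\ni x$ with $\sigma_c\ge d(x,A)$, or the region if there is none. This cell occurs in the sum and has $\sigma_c<2d(x,A)$.

For $b\in S$ we set
\begin{equation}\label{eq:power}
p_b=\Bigl\lceil\Gamma\sigma_b^\alpha\Bigl(1+\sum_{v\in S,\,v\succ b}p_v\,g(x_b,A_v)\Bigr)\Bigr\rceil.
\end{equation}
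Here $x_b\notin A_v$ by Lemma~\ref{lem:select}(a).

\begin{lemma}\label{lem:powers}
For suitable constants $\Gamma$ and $\eps$, the following holds. If each $b\in S$ sends at most one of its packets, chosen arbitrarily, with power $p_b$, then (R1) and (R2) are satisfied. The powers can be computed in $O(L^3)$ slots.
\end{lemma}

\begin{proof}
In the interference estimates, $C$ and the hidden constants are independent of $\Gamma$, $\eps$ and $K$. By Lemma~\ref{lem:select}(a) and $2\eps\le8^{-\alpha}$, distinct selected bundles $u\preceq v$ satisfy
\begin{equation}\label{eq:sep}
d(x_u,X_v)\ge8\sigma_u.
\end{equation}
With~\eqref{eq:shape}, this shows that $X_u$ and $X_v$ are disjoint. So no node takes part in two transmissions.

Fix $b\in S$ and a receiver $r\in B_b$. The signal at $r$ is at least $t:=p_b/\sigma_b^\alpha\ge\Gamma$. For $v\in S$ let $f_v=p_v/d(A_v,r)^\alpha$, which is finite. Put
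\[
f^+=\sum_{v\succ b}f_v,\qquad f^-=\sum_{u\preceq b,\,u\ne b}f_u.
\]
The interference at $r$ is at most $f^++f^-$. Also $f_b\le4^\alpha t$ by~\eqref{eq:shape}.

For $v\succ b$, the bounds~\eqref{eq:shape} and~\eqref{eq:sep} give $d(A_v,r)\ge d(x_b,A_v)/2$. So $f^+=O(t/\Gamma)$ by~\eqref{eq:power}. For $u\preceq b$ with $u\ne b$, they give $d(A_u,r)\ge d(x_u,r)/2$. Substituting~\eqref{eq:power} for $p_u$ yields
\[
f^-\le O(\Gamma)\sum_{u\preceq b,\,u\ne b}\frac{\sigma_u^\alpha}{d(x_u,r)^\alpha}\Bigl(1+\sum_{v\succ u}\frac{p_v}{d(x_u,A_v)^\alpha}\Bigr).
\]
One of $d(x_u,r)$ and $d(x_u,A_v)$ is at least $d(A_v,r)/2$. Hence
\[
\frac{p_v}{d(x_u,r)^\alpha\,d(x_u,A_v)^\alpha}\le2^\alpha f_v\Bigl(\frac1{d(x_u,r)^\alpha}+\frac1{d(x_u,A_v)^\alpha}\Bigr).
\]
Exchange the sums and apply Lemma~\ref{lem:select}(a) to $b$ and to each $v$. We obtain
\[
f^-\le C\Gamma\eps\,(1+f^++f_b+f^-).
\]
If $C\Gamma\eps\le1/(2\Gamma)$, then $f^-\le(1+f^++f_b)/\Gamma=O(t/\Gamma)$. Altogether, $2+f^++f^-=O(t/\Gamma)$. We choose $\Gamma$ to make this at most $t/\beta$, and then choose $\eps$ accordingly. This proves (R2).

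Summing~\eqref{eq:power} and using Lemma~\ref{lem:select}(a) gives
\[
\sum_{b\in S}p_b\le2\Gamma\sum_{b\in S}\sigma_b^\alpha+O(\Gamma\eps)\sum_{v\in S}p_v.
\]
For small $\eps$, the total power is thus at most $4\Gamma\sum_{b\in S}\sigma_b^\alpha$. Now (R1) follows from~\eqref{eq:near}. In particular, the powers and their sums are integers of $O(L)$ bits.

We compute the powers stage by stage, from last to first. Before a stage is processed, every cell $c$ of the region determines the total power $\Pi_c$ of the selected bundles $v$ that are already processed and satisfy $d(x_c,A_v)\le3\sigma_c$. Such a bundle has $d(x_c,x_v)\le5\max\{\sigma_c,\sigma_v\}$, so $c\in N[c_v]$ or $c_v\in N(c)$. Bundles of the first kind reach $c$ by broadcasting $(A_v,p_v)$, and those of the second kind are collected by a sum. Each cell then broadcasts $\Pi_c$ to its nodes. This takes $O(1)$ operations for every stage, or $O(L^2)$ slots. Now each leader $x_b$ in the current stage can evaluate the sum in~\eqref{eq:power}, which equals $\sum_{c\ni x_b}\Pi_c\,\sigma_c^{-\alpha}$, and broadcast $p_b$ to its senders. All stages together take $O(L^3)$ slots.
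\end{proof}

\subsection{Schedule Length}
\label{sec:length}
Let $q=L^6$. A region contains the senders of $2^{O(L)}$ links. So we can fix a positive integer $\eta=O(L)$ such that there are at most $2^\eta$ bundles. Algorithm~\ref{alg:static} combines the previous steps.

\begin{algorithm}[ht]
\caption{Static algorithm for one region}\label{alg:static}
form the bundles and number their packets\;
for each bundle $b$, let $\tau_b\in\{1,2,4,\dots\}$ be minimal with $\eta q\tau_b\ge n_b$, and set $k_b:=\eta\tau_b$\;
\While{some $k_b$ is positive}{
set $\omega_b:=2^{\lceil k_b/\tau_b\rceil}/\tau_b$ if $k_b>0$, and $\omega_b:=0$ otherwise\;
select $S$ by Algorithm~\ref{alg:select} and compute the powers~\eqref{eq:power}\;
in each of $q$ slots, every $b\in S$ sends its next packet, if one is left\;
decrease $k_b$ by $1$ for every $b\in S$\;
}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
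The senders know the numbers of their packets and hear when their bundles are selected. So they know when to transmit. All transmissions succeed by Lemma~\ref{lem:powers}, and a bundle with $k_b=0$ has no packets left. The leader of the region tests and announces the loop condition by one sum and one broadcast. A round thus takes $O(L^6)=O(q)$ slots.

The positive weights, the numbers $\hat a$ and $\eps$ are all powers of two. Hence all values and charges in Algorithm~\ref{alg:select} are integer multiples of a common power of two that is at least $2^{-O(L)}/n$. They are at most $2^\eta$, so they and their sums fit into words.

It remains to count the rounds. We have $\eta q\tau_b\le2n_b+\eta q$. Lemma~\ref{lem:select}(c), applied to the guards of Lemma~\ref{lem:bundles}, gives $\sum_bn_b\omega_b=O(I)\sum_cy_c$. Applied to the guards $N[c_b]$, which cover each cell $O(L\cdot L^4)$ times, it gives $\sum_b\omega_b=O(L^5)\sum_cy_c$. By Lemma~\ref{lem:select}(b), every round therefore satisfies
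\[
\eta q\sum_b\tau_b\omega_b\le I'\,\omega(S),\qquad\text{where }I'=O(I+\eta qL^5)=O(I+L^{12}).
\]
Consider the potential
\[
\Phi=\sum_{b:\,k_b>0}\Bigl(2+\sum_{i=1}^{k_b}\frac{2^{\lceil i/\tau_b\rceil}}{\tau_b}\Bigr)\le\sum_{b:\,k_b>0}2^{\lceil k_b/\tau_b\rceil+1}=2\sum_b\tau_b\omega_b.
\]
A round lowers $\Phi$ by at least $\omega(S)\ge\eta q\Phi/(2I')$. Initially $\Phi\le2^{2\eta+1}$, and $\Phi\ge2$ as long as the loop continues. So there are at most $3I'/q+1$ rounds, which take $O(I'+q)=O(I+L^{12})$ slots. Lemma~\ref{lem:measure} gives the bound in terms of $\OPT(R)$.
\end{proof}

\section{Dynamic Scheduling Protocol for Stochastic Injection}
\label{sec:stochastic}
Our measure is not given by a fixed matrix, so we analyze the dynamic protocol directly. Let $C_1(I+L^{12})$ be the bound of Theorem~\ref{thm:static}. For a large constant $C_2$, set
\[
J=\lceil C_2(L^{12}+\log_2m)\rceil,\qquad T=\lceil2C_1J\rceil+1.
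\]
Time is divided into frames of $T$ slots. If a packet is injected in frame $k$, its $i$th hop is \emph{due} in frame $k+i$. The links are numbered from $0$ to $|E|-1$ at deployment.

In the first $T-1$ slots of a frame, we run the static algorithm on the due hops of all packets that have not failed. Each link submits at most $T$ packets, and the algorithm is stopped when the time is up. A packet \emph{fails} if it misses a due hop. Its sender notices this, since every transmission succeeds. From then on, the packet moves only in clean-up slots. The \emph{clean-up slot} of frame $k$ is its last slot. It belongs to link number $k\bmod|E|$ alone, which forwards one failed packet if one is waiting for it.

\begin{theorem}\label{thm:stochastic}
In a fading metric with freely chosen powers, there is a constant $\lambda_0>0$ such that this distributed protocol is stable for every stochastic injection of rate $\lambda_0$. A packet with path $P$ has expected latency $O(|P|\,(L^{12}+\log m))$. The nodes need to know $m$ and the numbers of their links. Control messages have $O(L+\log m)$ bits.
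\end{theorem}

Let $R_k$ count the hops that are due in frame $k$, including those of packets that have already failed. If $I(R_k)\le J$, then no packet fails in frame $k$, because $I$ is monotone and $C_1(J+L^{12})\le T-1$. The \emph{lateness} of a packet is the number of frames from the frame in which its last hop is due to the frame of its delivery. We bound it in a form that also covers the next section.

\begin{lemma}\label{lem:late}
There is a constant $\lambda_0>0$ with the following property. Suppose that the packets and their due frames are determined by independent \emph{sources}. Each source creates at most one packet, whose hops are due in consecutive frames within an interval of $H$ frames that is fixed for this source. Suppose that $\OPT(\Ex{R_k})\le2\lambda_0T$ for all $k$.

Condition on any outcome of one source in which it creates a packet. Then the expected lateness of this packet is at most $H/m$. The lateness also has an exponential tail bound that does not depend on the source or the outcome.
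\end{lemma}

\begin{proof}
Let $\mu=4mL$; there are at most $\mu/2$ cells. Since $T=O(J)$, Lemma~\ref{lem:measure} lets us choose $\lambda_0$ so that, for each $k$, some admissible $W$ satisfies $\|W\,\Ex{R_k}\|_\infty\le J/12$. From now on, all probabilities are conditioned as in the statement. Each entry of $WR_k$ is at most $1$ plus a sum $Y$ of independent variables in $[0,1]$ with $\Ex{Y}\le J/12$. The Chernoff bound states that $\Prob{Y>t}\le2^{-t}$ for $t>2\mathrm e\,\Ex{Y}$~\cite[Theorem~1.1]{DP09}. With a union bound over the cells,
\begin{equation}\label{eq:tail}
\Prob{I(R_k)>x}\le\mu2^{-x}\qquad\text{for all }x\ge J.
\end{equation}
Let $Z_k=I(R_k)$ if $I(R_k)>J$, and $Z_k=0$ otherwise. By~\eqref{eq:tail},
\[
\Ex{2^{Z_k/2}}\le1+\sum_{x=J}^\infty2^{(x+1)/2}\mu2^{-x}\le1+\xi,\qquad\text{where }\xi=5\mu2^{-J/2}.
\]

Define the \emph{backlog} as the total number of remaining hops of failed packets. At most $\mu I(R_k)$ packets are due in frame $k$. So this frame adds at most $\mu^2Z_k$ to the backlog.

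Group the frames into \emph{blocks} of $mH$ frames, and let $\bar Z_i$ be the average of $Z_k$ over block $i$. This block adds at most $\mu^3H\bar Z_i$ to the backlog. Call a block \emph{busy} if the backlog is positive throughout it. Every link has a clean-up slot in any $m$ consecutive frames. Hence a busy block removes at least $H$ hops from the backlog.

By convexity, $\Ex{2^{\bar Z_i/2}}\le1+\xi$. A source affects at most one block of each parity, so the variables $\bar Z_i$ of one parity are independent. For any $j$ consecutive blocks, the Cauchy--Schwarz inequality gives $\Ex{2^{\sum_i\bar Z_i/4}}\le(1+\xi)^{j/2}$. For large $C_2$ we have $\xi\le1/(16\mu^3)$, and Markov's inequality yields
\begin{equation}\label{eq:blocks}
\Prob{\sum_i\bar Z_i\ge\frac{j}{2\mu^3}}\le(1+\xi)^{j/2}\,2^{-j/(8\mu^3)}\le2^{-j/(16\mu^3)}.
\end{equation}

Let $i_0$ be the block in which the last hop of our packet is due. Let $U$ be the number of later blocks at whose end the packet is undelivered. Suppose that $U\ge t\ge1$. Then blocks $i_0+1,\dots,i_0+t$ are busy. Go back to the last earlier block that is not busy; it exists because the network starts empty. From this block through block $i_0+t$, there are $j>t$ blocks. At least $(j-1)H\ge jH/2$ hops are removed in the busy ones, and all these hops were added within the $j$ blocks. So the event in~\eqref{eq:blocks} occurs for them. Summing over $j$ gives
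\[
\Prob{U\ge t}=O(\mu^3)\,2^{-t/(16\mu^3)},\qquad\text{and hence}\qquad\Ex{(U+2)^2}=O(\mu^9).
\]
The lateness is at most $(U+2)mH$, which proves the tail bound. It is zero unless the packet fails, and by~\eqref{eq:tail} this has probability at most $\mu^22^{-J}$. By the Cauchy--Schwarz inequality, the expected lateness is $O(mH\mu^{11/2}2^{-J/2})$. For large $C_2$ this is at most $H/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stochastic}]
Take the pairs of a generator and a slot as sources, with $H=D$. The $i$th hops that are due in frame $k$ come from frame $k-i$. Since all slots have the same injection distribution, $\Ex{R_k}\le T\bar R$. So Lemma~\ref{lem:late} applies, and the expected latency is at most $(|P|+1+D/m)\,T\le(|P|+2)\,T$.

The expected number of undelivered packets is the sum, over all past sources, of the probability that the source created a packet that is still undelivered. Each frame has a bounded number of sources, and the tail bound is uniform. So this sum is bounded independently of the time. Finally, each static instance has $n\le mT$ packets, which gives the message length.
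\end{proof}

\section{Dynamic Scheduling Protocol for Adversarial Injection}
An adversary can make packets from different frames meet at one place. Following~\cite{SV00,K12}, we prevent this by random delays. Let $\theta=D+\lceil w/T\rceil$. When a packet is injected, its node draws a delay uniformly from $\{0,\dots,\theta-1\}$, independently of all other packets. All due frames of the packet are shifted by this delay. The rest of the protocol is unchanged.

\begin{theorem}\label{thm:adversarial}
In the setting of Theorem~\ref{thm:stochastic}, suppose that the nodes also know $w$ and $D$. Then the protocol with random delays is stable against every oblivious adversary with window size $w$ and rate $\lambda_0$. Every packet has expected latency $O(w+D(L^{12}+\log m))$.
\end{theorem}

\begin{proof}
Take the packets as sources, with $H=D+\theta$. A hop that is due in frame $k$ belongs to a packet injected in the $H$ preceding frames. Let $R$ count all hops of these packets. Covering the $H$ frames by windows gives
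\[
\OPT(R)\le\lambda_0w\lceil HT/w\rceil\le\lambda_0(\theta T+DT+w)\le2\lambda_0\theta T.
\]
Each hop is due in frame $k$ with probability at most $1/\theta$. Hence $\OPT(\Ex{R_k})\le2\lambda_0T$. By Lemma~\ref{lem:late}, the expected latency is at most $(\theta+D+H/m)\,T=O(w+DT)$. The number of packets injected per frame is bounded, so the expected queue lengths are bounded as before.
\end{proof}

\section{Aspects of Distributed Protocols}
The protocols above use $m$ to set the frame length and $w$ to set the delays. Whether such knowledge is necessary was asked in~\cite{K12}. For single-hop adversarial traffic in our model, it is not.

\begin{theorem}\label{thm:singlehop}
In a fading metric with freely chosen powers, let $D=1$. There are a constant $\lambda_1>0$ and a deterministic distributed protocol that delivers every packet within $O(w+L^{12})$ slots against every adversary with window size $w$ and rate $\lambda_1$. The protocol does not know $m$, $w$ or the rate. Its control messages have $O(L+\log w)$ bits.
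\end{theorem}

\begin{proof}
Each region restarts Algorithm~\ref{alg:static} on its waiting packets as soon as the previous run ends. By Section~\ref{sec:control}, the regions need not restart at the same time. Let $t_i$ be the duration of the $i$th run of a region. The first run has no packets. Run $i+1$ serves the packets injected during run $i$, and their request vector $R$ has $\OPT(R)\le\lambda_1(t_i+w)$. For small $\lambda_1$, Lemma~\ref{lem:measure} and Theorem~\ref{thm:static} give
\[
t_{i+1}\le\tfrac12(t_i+w)+C_1L^{12}.
\]
By induction, $t_i\le w+2C_1L^{12}$ for all $i$. A packet is present during at most two runs. A run handles at most $2^{O(L)}w$ packets, which gives the message length.
\end{proof}

\section{Discussion and Open Problems}
In fading metrics, a distributed protocol can reach a constant fraction of the optimal throughput with power control while paying for all of its coordination. The constants are large, and we have not tried to optimize the exponent $12$.

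Our latency bounds depend on $\Lambda$, whereas those of~\cite{K12} do not. This is because both the control messages and the selection rule pass through the length scales one at a time. We do not know whether a distributed protocol can combine a constant ratio with latency $\mathrm{polylog}(m)$ per hop for every $\Lambda$.

The proofs use the fading assumption and the freedom to choose powers throughout. They do not improve the bounds of~\cite{K12} for general metrics or for prescribed powers. Our protocol also uses control messages and knowledge of the local layout, which the acknowledgement-based protocols of~\cite{K12} avoid. It would be interesting to know whether acknowledgements alone allow a constant ratio with polylogarithmic latency under power control.

\end{document}
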